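# On the Optimal Sample Size for Decision Fusion with Hidden Independent Events

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bayesian fusion rules depend on probabilities that must often be learned from examples. For fusion functions of bounded variation in each of $n$ probabilities, Rao gave a sample size of order $n\ln(1/\epsilon)/\epsilon^2$ for precision $\epsilon$. We determine how far this can be improved when the probabilities are those of hidden independent events that act on the detectors through a known channel. The Bayes fusion function of such a system always has bounded variation. For small $\epsilon$ and fixed confidence, the worst-case optimal sample size is governed by the capacity of the channel. If the Shannon capacity is at most one nat, Rao's order is sufficient and necessary, logarithm included, for $\epsilon\ge 1/n$. If the same bound holds for a Rényi capacity of fixed order above one, the optimal order is $n\ln\ln(1/\epsilon)/\epsilon^2$ for $\epsilon\ge e^{-n}$. Without a capacity bound it is $n\ln n/\epsilon^2$. These are cases of one formula, which we prove up to absolute constants for every Rényi order $\alpha\ge1$ and every capacity bound of at least one nat.

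**Keywords**—Distributed decision fusion, sample size, minimax lower bounds, Rényi capacity, hidden variables.

## I. Introduction

A fusion center combines the decisions of several detectors into one decision. The optimal rule is a likelihood ratio test whose coefficients are probabilities describing the system [4]. When they are unknown, the test has to be implemented from a training sample. Rao treated Lipschitz fusion functions in [15]. In [16] he considered functions of bounded variation in each of $n$ probabilities, with costs at most $M$. Theorem 1 of [16] states that minimizing the empirical cost gives precision $\epsilon$ with probability $1-\delta$ from

$$l=\frac{256M^2}{\epsilon^2}\left[4n\ln\frac{8eM}{\epsilon}+\ln\frac{16}{\delta}\right]\tag{1.1}$$

examples. Logarithms like the first one in (1.1) can often be removed by chaining. We show that for a natural class of systems this one cannot, and we find what should replace it.

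We consider $N$ detectors with decisions $u\in\{0,1\}^N$, and write $h\in\{0,1\}$ for the index of the true hypothesis. Each trial is influenced by $n$ independent events, such as link failures or active jammers. Their indicators $z\in\{0,1\}^n$ are not recorded, and their probabilities $p\in[0,1]^n$ are unknown. A *system* is a known channel $K$, whose row $K_z$ is the distribution of $w=(u,h)$ given $z$. The examples are drawn independently from

$$P_p(w)=\sum_z K_z(w)\prod_{i=1}^n p_i^{z_i}(1-p_i)^{1-z_i}.\tag{1.2}$$

Independent detectors have this form, as do detectors correlated through common independent causes.

Let $C_{ij}$ be the cost of deciding $H_i$ when $H_j$ is true. We take $C_{ij}\in[0,1]$; for costs in $[0,M]$, replace $\epsilon$ by $\epsilon/M$. A rule $f$ decides $H_1$ with probability $f(u)$, and $C_p(f)$ is its expected cost. The Bayes rule, denoted by $R(p)$, decides $H_1$ when

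$$R(p,u)=\sum_{h=0}^1(C_{0h}-C_{1h})P_p(u,h)>0.\tag{T.1}$$

This function is affine in each $p_i$. On every line parallel to an axis its variation is at most 2, and the decision changes at most once. Thus the hypotheses of [16] hold.

Let $S(K,\epsilon,\delta)$ be the least sample size with which some method, possibly randomized, outputs a rule $f$ such that

$$\mathbf P\,[\,C_p(f)-C_p(R(p))>\epsilon\,]\le\delta\qquad\text{for every }p .$$

We measure the influence of the events by the Rényi capacity [10],

$$I_\alpha(K)=\min_\mu\max_z D_\alpha(K_z\|\mu),\qquad D_\alpha(P\|\mu)=\frac1{\alpha-1}\ln\sum_w P(w)^\alpha\mu(w)^{1-\alpha}.$$

Here $D_1$ is the Kullback–Leibler divergence, $D_\infty=\ln\max_w P(w)/\mu(w)$, and $D_\alpha$ is nondecreasing in $\alpha$. The quantity $I_1$ is the Shannon capacity.

Let $n\ge2$, $I\ge1$, $1\le\alpha\le\infty$, $\epsilon\le2^{-13}$ and $\delta\le1/8$. We show that the largest $S(K,\epsilon,\delta)$, over all costs and all systems with $I_\alpha(K)\le I$ and any number of detectors, is within absolute constant factors of

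$$\frac{n\ln\min\{n,\kappa\}+\ln(1/\delta)}{\epsilon^2},\qquad \kappa=I+\ln\frac1\epsilon+\frac1{\epsilon+\alpha-1}.\tag{1.3}$$

Three cases are as follows.

| Systems | Order of the factor multiplying $n/\epsilon^2$ |
|---|---|
| $I_\alpha\le1$ for a fixed $\alpha>1$ | $\ln\ln(1/\epsilon)$, for $\epsilon\ge e^{-n}$ |
| $I_1\le1$ | $\ln(1/\epsilon)$, for $\epsilon\ge1/n$ |
| all systems ($I_\infty\le n$ always holds) | $\ln n$ |

The second row is the order of (1.1). The first row replaces its logarithm by an iterated logarithm, which no method can remove. The third row shows that (1.1) needs a hypothesis beyond coordinatewise bounded variation. The lower bound is attained by one system for all $\epsilon$ and $\delta$ at once.

The closest earlier work is by Daskalakis, Diakonikolas and Servedio [7], on learning a known transformation of a product distribution in total variation. They prove an upper bound $O(n\ln(n/\epsilon)/\epsilon^2)$, and a lower bound $\Omega(n)$ at constant precision. Upper bounds with extra logarithmic factors are also known for Bayesian networks with hidden variables [6] and for sum-product networks [1]. Sign counting gives pseudo-dimension $O(n\ln n)$ for multi-affine parametrizations [11], [12].

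We borrow several ideas. Rounding a product distribution by sampling is used by Babichenko, Barman and Peretz [3]; we add a Taylor correction that lets the grid stay fixed as $\epsilon\to0$. Our estimator is a minimum distance estimator in the sense of Yatracos [18], [9]. One of our channels uses random cosine features [14]. The density of the other obeys the recursion for directed polymers on a hierarchical lattice [8].

Section II contains an approximation lemma and the two channels. Section III proves (1.3) and compares the optimal method with empirical cost minimization.

## II. Multi-Affine Fusion Functions

Throughout, $c$ denotes a positive absolute constant that may change between occurrences, and the constants in $O(\cdot)$ are absolute. We write $U$ for the uniform distribution on the set at hand. We use the following known facts.

(i) For $d\ge\nu$, any $d$ real polynomials of degree at most $k\ge1$ in $\nu$ variables have at most $(8ekd/\nu)^\nu$ sign patterns. This is Warren's bound, in the form given in [11].

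(ii) For a family of sets of VC dimension $D$, a sample of size $O((D+\ln(1/\delta))/\epsilon^2)$ makes all empirical frequencies accurate to within $\epsilon$, with probability at least $1-\delta$ [9].

(iii) Let $\theta$ be uniform on a finite set, and suppose that each fixed answer is correct for at most a fraction $\beta$ of its values. A method that is correct with probability at least $1/2$ from $l$ draws of $P_\theta$ satisfies Fano's inequality [5],
$$l\max_\theta D_1(P_\theta\|U)\ge\tfrac12\ln(1/\beta)-\ln2 .$$
A test between $P$ and $P'$ with both errors at most $\delta$ needs $lD_1(P\|P')\ge\ln(1/(4\delta))$. Also, $D_1$ is at most the $\chi^2$ divergence [17].

(iv) Suppose that $T$ functions with values in $[-1,1]$ have pairwise $L_2(U)$ distances at least $1/2$. Then there are $d\ge c\ln T$ points $u_j$ and levels $y_j\in[-1,1]$ with the following property. For every $\xi\in\{\pm1\}^d$, one of the functions $F$ satisfies $\xi_j(F(u_j)-y_j)\ge c$ for all $j$ [13].

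Our first lemma replaces a multi-affine function by a list of polynomials of low degree. Let $\Gamma=\{0,\frac1{16},\dots,1\}^n$, and let $T_q^kF$ be the Taylor polynomial of $F$ at $q$ of total degree $k$.

**Lemma 1:** Let $g:\{0,1\}^n\to[-1,1]$ and $F(p)=\mathbf E_p\,g(z)$. Fix $p$, and draw $q\in\Gamma$ so that the $16q_i$ are independent binomial variables with parameters $(16,p_i)$. Then
$$\mathbf E_q\,|T_q^kF(p)-F(p)|\le2^{-k}.$$

*Proof:* Write $F(x)=\sum_J a_J\prod_{i\in J}(x_i-p_i)$, where $J$ ranges over subsets of $\{1,\dots,n\}$. Put $V_J=\prod_{i\in J}p_i(1-p_i)$. Since $F=g$ on $\{0,1\}^n$, independence gives $\sum_Ja_J^2V_J=\mathbf E_p\,g^2\le1$.

In the monomial for $J$, substitute $x_i-p_i=(q_i-p_i)+(x_i-q_i)$. Keep the terms with at most $k$ factors of the second kind, and set $x=p$. The result is
$$b_{|J|}\prod_{i\in J}(q_i-p_i),\qquad b_j=\sum_{i=0}^k(-1)^i\binom ji .$$
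We have $b_0=1$, $b_j=0$ for $1\le j\le k$, and $|b_j|\le2^j$ for all $j$. The variables $q_i-p_i$ are independent, with mean zero and variance $p_i(1-p_i)/16$. Hence
$$\mathbf E_q\,|T_q^kF(p)-F(p)|^2=\sum_{|J|>k}b_{|J|}^2\,16^{-|J|}a_J^2V_J\le4^{-k}.\qquad\blacksquare$$

The rest of this section prepares the lower bound. Let $\Theta_m=\{j\pi/(2m):0\le j<m\}$. Distinct angles $\vartheta,\vartheta'\in\Theta_m$ satisfy
$$0\le\cos(\vartheta-\vartheta')\le\rho_0:=1-m^{-2}.\tag{2.1}$$
For $\theta,\theta'\in\Theta_m^s$, let $a(\theta,\theta')$ be the fraction of coordinates in which they agree.

We code $2s$ independent events as signs $(x_i,y_i)_{i\le s}$. Under *input $\theta$*, the means of $x_i$ and $y_i$ are $\cos\theta_i$ and $\sin\theta_i$. A channel $Q$ from these events to $\{0,1\}^N$ is *$(s,m,\sigma)$-hard* if its output distribution under input $\theta$ is $(1+\sigma X_\theta)U$, where
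$$\|X_\theta\|_2=1,\qquad\|X_\theta\|_1\ge\tfrac12,\qquad\langle X_\theta,X_{\theta'}\rangle\le a(\theta,\theta')+\tfrac1{32}\tag{2.2}$$
for all $\theta,\theta'\in\Theta_m^s$. Norms and inner products of functions of $u$ are taken under $U$. Note that $X_\theta$ has mean zero.

**Lemma 2:** Suppose that (2.2) holds and $m\ge m_0:=128^{128}$. If $\|\varphi\|_2\le1$, then $\langle\varphi,X_\theta\rangle\ge1/4$ for at most a fraction $m^{-s/128}$ of all $\theta$.

*Proof:* Let $A$ be the set of such $\theta$, and suppose it is nonempty. Draw $\theta,\theta'$ independently and uniformly from $A$. The Cauchy–Schwarz inequality gives
$$\tfrac1{16}\le\|\mathbf EX_\theta\|_2^2=\mathbf E\langle X_\theta,X_{\theta'}\rangle\le\mathbf E\,a(\theta,\theta')+\tfrac1{32}.$$
Therefore $a(\theta,\theta')\ge1/64$ with probability at least $1/64$. For each $\theta$, at most $2^sm^{63s/64}$ vectors $\theta'$ have this much agreement. Hence $|A|\le64\cdot2^sm^{63s/64}\le m^{s-s/128}$. ∎

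The first channel has bounded likelihood ratios and a weak signal.

**Lemma 3:** Let $m\ge2$ and $k=5m^2$, and let $s$ be a multiple of $k$. There is an $(s,m,2^{-(k+1)/2})$-hard channel with $Q_z\le2U$ for all $z$.

*Proof:* Split $\{1,\dots,s\}$ into $k$ equal groups. A *frequency* is a vector $\omega\in\{-1,0,1\}^s$ with exactly one nonzero entry in each group. With $\mathrm i=\sqrt{-1}$, put
$$\chi_\omega(z)=\prod_{j:\,\omega_j\ne0}(x_j+\mathrm i\,\omega_jy_j).$$
Its modulus is $2^{k/2}$, and its mean under input $\theta$ is $e^{\mathrm i\,\omega\cdot\theta}$.

For a uniformly random frequency, $\mathbf E\cos(\omega\cdot(\theta-\theta'))$ is the product of the $k$ group averages of $\cos(\theta_j-\theta_j')$. Write $a=a(\theta,\theta')$. By (2.1), the arithmetic–geometric mean inequality and convexity, this product is at most
$$(a+(1-a)\rho_0)^k\le a+\rho_0^k\le a+e^{-5}.$$
Apply Hoeffding's inequality and a union bound over the $m^{2s}$ pairs. For some $N$ with $2^N=O(s\ln m)$, we obtain a list of $2^{N-2}$ frequencies over which the average of $\cos(\omega\cdot(\theta-\theta'))$ is at most $a+1/32$ for every pair.

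Let $u$ name an entry $\omega$ of the list and a phase $\psi\in\{0,\pi/2,\pi,3\pi/2\}$. Define
$$Q_z(u)=U(u)\left(1+2^{-k/2}\,\mathrm{Re}\,[e^{\mathrm i\psi}\chi_\omega(z)]\right).$$
This is a distribution bounded by $2U$. It gives the stated $\sigma$, with $X_\theta(u)=\sqrt2\cos(\omega\cdot\theta+\psi)$. The average of $X_\theta X_{\theta'}$ over $\psi$ is $\cos(\omega\cdot(\theta-\theta'))$, and that of $|X_\theta|$ is at least $1/\sqrt2$. This proves (2.2). ∎

The second channel has larger likelihood ratios and a signal of constant strength. Put $B=2^{18}$, and choose $v\in(1/B,2/B)$ with
$$(1+v)^B=1+2Bv.\tag{2.3}$$
Such a root exists because $(1+1/B)^B<3$ and $(1+2/B)^B>5$.

**Lemma 4:** Let $r$ be an integer with $m=\lfloor(3/2)^{r/2}/6\rfloor\ge2$. Put $L_r=2(2B^2)^r$, and let $s\ge B^r$ be a power of two. There is an $(s,m,\sqrt v)$-hard channel with $Q_z\le e^{L_r}U$ for all $z$.

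*Proof:* We build a tree of relays. A tree of depth zero reads one pair $(x,y)$. For $\xi=\pm1$, it outputs $(1,\xi)$ with probability $(1+\sqrt{2v}\,\xi x)/4$ and $(2,\xi)$ with probability $(1+\sqrt{2v}\,\xi y)/4$.

A tree of depth $j+1$ runs $B$ trees of depth $j$ on disjoint events, and joins their outputs into one message. It puts the message in one of $2B$ slots, chosen uniformly, and fills the other slots with fair bits. It outputs all the slots without revealing its choice. Thus a tree of depth $j$ reads $B^j$ pairs and outputs $L_j$ bits.

Write $G_\theta=1+\sqrt v\,X_\theta$ for the output density relative to $U$. At positive depth,
$$G_\theta=\frac1{2B}\sum_{i=1}^{2B}\Pi_i,\qquad \Pi_i=\prod_{b=1}^BG_{\theta^{(b)}}(u_{i,b}),\tag{2.4}$$
where $\theta^{(b)}$ is the input of subtree $b$ and $u_{i,b}$ is part $b$ of slot $i$. Under $U$, all the parts are independent.

*Inner products.* At depth zero, $\langle X_\theta,X_{\theta'}\rangle=\cos(\theta-\theta')$. At positive depth, (2.4) gives
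$$\langle X_\theta,X_{\theta'}\rangle=\frac1{2Bv}\left[\prod_{b=1}^B\bigl(1+v\langle X_{\theta^{(b)}},X_{\theta'^{(b)}}\rangle\bigr)-1\right].\tag{2.5}$$
By induction these inner products are nonnegative, and (2.3) gives $\|X_\theta\|_2=1$.

Let $\Phi(x)=((1+vx)^B-1)/(2Bv)$ and $\rho_{j+1}=\Phi(\rho_j)$. The polynomial $\Phi$ has nonnegative coefficients that sum to one, so it is increasing and convex on $[0,1]$. We claim that at depth $j$, with $a=a(\theta,\theta')$,
$$\langle X_\theta,X_{\theta'}\rangle\le a+(1-a)\rho_j .$$
At depth zero this follows from (2.1). Suppose it holds at depth $j$. The arithmetic–geometric mean inequality bounds (2.5) by $\Phi(a+(1-a)\rho_j)$, and convexity bounds this by $a+(1-a)\rho_{j+1}$. This proves the claim.

The constant term of $\Phi$ is zero and its linear coefficient is $1/2$. For $0\le x<1$ we therefore have $\Phi(x)\le(x+x^2)/2$, and so
$$\frac{\Phi(x)}{1-\Phi(x)}\le\frac{1+x}{2+x}\cdot\frac x{1-x}\le\frac23\cdot\frac x{1-x}.$$
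It follows that $\rho_r\le(2/3)^rm^2\le1/32$.

*Absolute mean.* We show by induction that $\mathbf E_UX_\theta^4\le4$. At depth zero the value is at most 2. Suppose the bound holds for the subtrees. Then their third moments are at most 2, and their densities satisfy
$$\mathbf E_UG^4\le1+6v+8v^{3/2}+4v^2\le1+7v .$$
Since $\Pi_i\ge0$, we get $\mathbf E_U(\Pi_i-1)^4\le1+(1+7v)^B\le1+e^{14}$. The variables $\Pi_i-1$ are independent, with mean zero and variance $2Bv$. Hence
$$v^2\,\mathbf E_UX_\theta^4\le\frac{1+e^{14}}{(2B)^3}+3v^2\le4v^2,$$
because $1+e^{14}<8B$ and $v>1/B$. Hölder's inequality now gives $\|X_\theta\|_1\ge\|X_\theta\|_2^3/\|X_\theta\|_4^2\ge1/2$.

Finally, take $s/B^r$ trees of depth $r$ on disjoint events. Output the index of a uniformly chosen tree, together with that tree's output. Averaging over the index preserves (2.2). The index is uniform for every $z$, so $Q_z\le2^{L_r}U$. ∎

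## III. Optimal Sample-Based Fusion Rules

As in [16], we estimate $p$ by some $\hat p$ and use the rule $R(\hat p)$. We choose $\hat p$ to match the empirical frequencies of a family of sets obtained from Lemma 1.

**Theorem 1:** Let $n\ge2$, $I\ge1$, $1\le\alpha\le\infty$ and $\epsilon,\delta\in(0,1/8]$. For every system with $I_\alpha(K)\le I$, there is an estimator $\hat p$ whose sample size is at most an absolute constant times (1.3) and which has the following property. For every $p$, with probability at least $1-\delta$ over a sample from $P_p$,
$$C_p(R(\hat p))-C_p(R(p))\le\sum_w|P_{\hat p}(w)-P_p(w)|\le\epsilon .$$

*Proof:* Write $|P|_1=\sum_w|P(w)|$. The costs of any rule under $P_p$ and $P_{\hat p}$ differ by at most $\frac12|P_{\hat p}-P_p|_1$. Since $R(\hat p)$ is optimal under $P_{\hat p}$, the first inequality follows.

*Truncation.* Let $\mu$ attain $I_\alpha(K)$, and put $\eta=\epsilon/16$. Fix $z$, and let $Y=\ln(K_z(w)/\mu(w))$ with $w$ drawn from $K_z$. We have $\mathbf EY\le I$ and $\mathbf E\max(-Y,0)\le\mathbf Ee^{-Y}\le1$. Markov's inequality gives
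$$\mathbf P[Y>L]\le(I+1)/L .$$
For $1<\alpha<\infty$ we also have $\mathbf P[Y>L]\le e^{(\alpha-1)(I-L)}$, and for $\alpha=\infty$ we have $Y\le I$. Thus $\mathbf P[Y>L]\le\eta$ for
$$L=\min\left\{\frac{I+1}\eta,\ I+\frac{\ln(1/\eta)}{\alpha-1}\right\},$$
where the second entry is infinite if $\alpha=1$. Using the first entry when $\alpha-1\le\epsilon$ and the second otherwise, we get $L=O(\kappa^2)$.

Replace $K_z(w)$ by zero wherever it exceeds $e^L\mu(w)$, and let $P'_x$ be the resulting expression (1.2) at $x\in[0,1]^n$. Then $|P_x-P'_x|_1\le\eta$.

*Reduction of the degree.* Put $k=\min\{n,\lceil\log_2(e^L/\eta)\rceil\}$, so that $\ln(2k)=O(\ln\min\{n,\kappa\})$. Let $T_q(x,w)$ be the Taylor polynomial of degree $k$ of $x\mapsto P'_x(w)$ at $q$.

If $k=n$, this polynomial is exact. Otherwise apply Lemma 1 to each $w$, with the scale factor $e^L\mu(w)$. The distribution of $q$ in that lemma does not depend on $w$, so
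$$\mathbf E_q\,|T_q(x,\cdot)-P'_x|_1\le2^{-k}e^L\le\eta .$$
In both cases, each $x\in[0,1]^n$ has a grid point $q(x)\in\Gamma$ such that $\tilde P_x=T_{q(x)}(x,\cdot)$ satisfies
$$|P_x-\tilde P_x|_1\le2\eta.\tag{3.1}$$

*Estimation.* Let $\mathcal A$ consist of the sets
$$\{w:T_q(x,w)>T_{q'}(x',w)\},\qquad q,q'\in\Gamma,\quad x,x'\in[0,1]^n .$$
If $\mathcal A$ shatters $D\ge2n$ points, fact (i) gives $2^D\le17^{2n}(4ekD/n)^{2n}$. Hence its VC dimension is $O(n\ln(2k))$.

Let $\hat P$ be the empirical distribution, and let $\hat p$ minimize $\max_{A\in\mathcal A}|P_x(A)-\hat P(A)|$ over $x\in[0,1]^n$. By fact (ii), with the stated sample size this maximum is at most $\epsilon/8$ at $x=p$, with probability at least $1-\delta$. In that event, $|P_{\hat p}(A)-P_p(A)|\le\epsilon/4$ for all $A\in\mathcal A$.

The sets $\{\tilde P_{\hat p}>\tilde P_p\}$ and $\{\tilde P_p>\tilde P_{\hat p}\}$ belong to $\mathcal A$. Summing over these two sets and using (3.1), we get $|\tilde P_{\hat p}-\tilde P_p|_1\le\epsilon/2+4\eta$. A second use of (3.1) gives $|P_{\hat p}-P_p|_1\le\epsilon/2+8\eta=\epsilon$. ∎

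The matching lower bound applies to every method, whether or not it outputs a rule of the form $R(\hat p)$.

**Theorem 2:** Let $n\ge2$, $I\ge1$ and $1\le\alpha\le\infty$, and let the cost be the probability of error. There is a system with $n$ events and $I_\alpha(K)\le I$ such that, for all $0<\epsilon\le2^{-13}$ and $0<\delta\le1/8$,
$$S(K,\epsilon,\delta)\ge c\,\frac{n\ln\min\{n,\kappa\}+\ln(1/\delta)}{\epsilon^2}.$$

*Proof:* Call a system *admissible* if $D_\alpha(K_z\|U)\le I$ for all $z$. Appending fair bits to $u$ does not affect admissibility. Nor does it affect $S$, since rules may be randomized. For a rule $f$, write $\varphi=2f-1$.

We first find, for each $\epsilon$, a difficult admissible system with at most $n/2$ events. We then merge these systems.

*Step 1: a basic system.* Let $s$ be the power of two in $(n/4,n/2]$. Let $u$ be uniform on $s$ values, and let $h=z_u$. Every row is at most $2U$, so this system is admissible.

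Take $p_u=\frac12+4\epsilon\theta_u$ with $\theta\in\{\pm1\}^s$. The excess cost of $f$ is $4\epsilon(1-\langle\varphi,\theta\rangle)$, so precision $\epsilon$ requires $\langle\varphi,\theta\rangle\ge3/4$. By Hoeffding's inequality, a fixed rule achieves this for at most a fraction $e^{-9s/32}$ of all $\theta$. No rule achieves it for both constant vectors $\theta$. All the divergences in fact (iii) are $O(\epsilon^2)$, and its two bounds together give
$$S\ge c\,(n+\ln(1/\delta))/\epsilon^2.\tag{3.2}$$

*Step 2: systems from hard channels.* Given an $(s,m,\sigma)$-hard channel $Q$ and $t\in[0,1]$, define $K^{Q,t}$ as follows. The two hypotheses are equally likely, whatever $z$ is. Under $H_0$, $u$ has distribution $U$. Under $H_1$, it has distribution $(1-t)U+tQ_z$.

Suppose that $m\ge m_0$ and $t=16\epsilon/\sigma\le1$. Under input $\theta$, the error probability of $f$ is $\frac12-4\epsilon\langle\varphi,X_\theta\rangle$. Its excess cost is therefore
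$$4\epsilon\,(\|X_\theta\|_1-\langle\varphi,X_\theta\rangle),$$
and precision $\epsilon$ requires $\langle\varphi,X_\theta\rangle\ge1/4$. The $\chi^2$ divergence of one example from $U$ is $128\epsilon^2$. Lemma 2 and fact (iii) give
$$128\,\epsilon^2S\ge\frac{s\ln m}{256}-\ln2\ge\frac{s\ln m}{512}.\tag{3.3}$$

*Step 3: choice of the channel.* Put $\lambda=2^{-16}\min\{n,\kappa\}$. If $\lambda$ is below a sufficiently large absolute constant $\lambda_0$, then (3.2) already gives the required bound. Otherwise we distinguish two cases.

Suppose first that $\ln(1/\epsilon)\ge\kappa/3$. Use Lemma 3 with $m=\lfloor\sqrt{\lambda/5}\rfloor$, and let $s$ be the largest multiple of $k$ not exceeding $n/4$. Since $k\le\lambda\le\ln(1/\epsilon)$, we have $t\le16\sqrt{2\epsilon}\le1$. Every row of $K^{Q,t}$ is at most $2U$, so the system is admissible.

In the remaining case one of the other two terms of $\kappa$ is at least $\kappa/3$, so
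$$\lambda\le I\qquad\text{or}\qquad(\epsilon+\alpha-1)\lambda\le2^{-14}.\tag{3.4}$$
Use Lemma 4 with the largest $r$ such that $L_r\le\lambda$, and let $s$ be the power of two in $(n/8,n/4]$. Then $B^r\le L_r\le s$ and $t=16\epsilon/\sqrt v\le2^{13}\epsilon\le1$. The rows satisfy
$$K_z^{Q,t}=(1-t)U+tK_z^{Q,1},\qquad K_z^{Q,1}\le e^\lambda U .$$
Under the first alternative in (3.4), $D_\alpha\le D_\infty\le\lambda\le I$. Under the second, $(\alpha-1)\lambda\le1$, and for $\alpha>1$ convexity gives
$$D_\alpha(K_z^{Q,t}\|U)\le\frac{\ln\bigl(1-t+te^{(\alpha-1)\lambda}\bigr)}{\alpha-1}\le2t\lambda\le1 .$$
For $\alpha=1$, convexity gives $D_1\le t\lambda\le1$. The system is again admissible.

In both cases $s\ge n/8$. If $\lambda_0$ is large enough, we also have $m\ge m_0$ and $\ln m\ge c\ln\min\{n,\kappa\}$. Thus (3.3) gives
$$S\ge c\,n\ln\min\{n,\kappa\}/\epsilon^2.\tag{3.5}$$

*Step 4: one system for all $\epsilon$.* If $n<2^{16}\lambda_0$, the basic system suffices. Otherwise, at most $n$ channels occur in Step 3 as $\epsilon$ varies, since we may fix one for each $m$ in the first case and one for each $r$ in the second. For each such $Q$, let $t_Q$ be the largest $t\in[0,1]$ for which $K^{Q,t}$ is admissible. Pad all outputs to a common length.

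The merged system uses $\lfloor n/2\rfloor$ events as inputs and one event as a switch. The remaining events name either the basic system or one of the channels. If they name $Q$, the example is drawn from $K^{Q,t_Q}$ when the switch is on and from $U$ when it is off. The merged system is admissible, because each of its rows is $U$ or a row of an admissible system.

Giving the naming events probabilities 0 or 1 selects any component. Giving the switch probability $t/t_Q$ then produces $K^{Q,t}$ for any $t\le t_Q$. Hence (3.2), and (3.5) whenever Step 3 applies, hold for this one system. ∎

The argument of [16] bounds a pseudo-dimension by $n$, using a theorem on composition with a fixed monotone function of one variable. That theorem does not cover functions that are monotone in each of several parameters. For the functions considered here, the dimension at each margin can be found up to constants.

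Let $d(n,\gamma)$ be the largest $d$ for which there are $g_1,\dots,g_d:\{0,1\}^n\to[-1,1]$ such that every $\xi\in\{\pm1\}^d$ has a $p$ with $\xi_j\mathbf E_p\,g_j\ge\gamma$ for all $j$. This is the number of bits that can be stored in the biases of $n$ independent coins, if any one bit must be readable with probability $(1+\gamma)/2$ after tossing each coin once. The general bound for random access codes gives $O(n/\gamma^2)$ [2], and the rounding of [3] gives $O(n\ln(1/\gamma))$.

**Theorem 3:** For $n\ge2$ and $0<\gamma\le e^{-2}$, the quantity $d(n,\gamma)$ is within absolute constant factors of $n\ln\min\{n,\ln(1/\gamma)\}$.

*Proof:* The functions $g_j=2z_j-1$ show that $d=d(n,\gamma)\ge n$.

For the upper bound, put $F_j(p)=\mathbf E_p\,g_j$ and $k=\min\{n,\lceil\log_2(10/\gamma)\rceil\}$. For each $\xi$ and its $p$, Lemma 1 (or exactness, if $k=n$) gives a point $q\in\Gamma$ with
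$$\sum_j|T_q^kF_j(p)-F_j(p)|\le d\gamma/10 .$$
The signs of the $T_q^kF_j(p)$ thus differ from $\xi$ in at most $d/10$ places. A Hamming ball of that radius has at most $2^{d/2}$ points. Fact (i) gives $2^{d/2}\le17^n(8ekd/n)^n$, and so $d=O(n\ln(2k))$.

For the lower bound we may assume that $\min\{n,\ln(1/\gamma)\}$ is large. Use Lemma 3 with the largest $m$ such that $k=5m^2\le\min\{n/4,\ln(1/\gamma)\}$, and with $n/4\le s\le n/2$. By Lemma 2 with $\varphi=X_\theta$, at most a fraction $m^{-s/128}$ of the functions $X_{\theta'}$ lie within $L_2$ distance 1 of any given $X_\theta$. A greedy choice yields at least $m^{s/128}$ of them with pairwise distances above 1.

Fact (iv), applied to the functions $X_\theta/\sqrt2$, gives at least $cs\ln m$ points $u_j$ with levels $y_j$. The functions
$$g_j(z)=\tfrac12\left(Q_z(u_j)/U(u_j)-1-2^{-k/2}y_j\right)$$
take values in $[-1,1]$. Their means realize every sign pattern with margin at least $c\,2^{-k/2}\ge\gamma$. ∎

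We can now compare Theorem 1 with the method of [16], which minimizes the empirical cost of $R(q)$ over $q\in[0,1]^n$. By facts (i) and (ii), that method succeeds on every system with $O((n\ln n+\ln(1/\delta))/\epsilon^2)$ examples. It is therefore optimal in the worst case when the capacity is unrestricted. The following example shows that a capacity bound does not help it.

Let $n$ be large, let $\epsilon\le2^{-13}$, and let the cost be the probability of error. By Theorem 3, there are functions $g_1,\dots,g_d$ of $n-1$ events whose means realize all sign patterns, where $d\ge cn\ln n$ is a power of two. Let $u$ be uniform on $d$ values, and set
$$\mathbf P[h=1\mid u,z]=\tfrac12+8\epsilon z_n+\tfrac\epsilon4(1-z_n)\,g_u(z_1,\dots,z_{n-1}).$$
Here $I_\infty\le\ln2$. Always deciding $H_1$ is within $\epsilon/2$ of optimal for every $p$, so no sample is needed.

However, the rules $R(q)$ with $q_n=0$ include all $2^d$ deterministic rules. Every empirical minimizer therefore follows the majority label at each $u$ where there is one. Suppose that $p_n=1$ and $d\le l\le10^{-6}d/\epsilon^2$.

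If the labels were fair, a given $u$ would have a strict majority for $H_0$ with probability at least half the probability that it occurs an odd number of times. This is at least $(1-e^{-2})/4>0.216$. By Pinsker's inequality, the actual bias changes this probability by at most $(128\epsilon^2l/d)^{1/2}<0.012$. The expected fraction of wrongly decided values of $u$ thus exceeds $1/5$. With probability greater than $1/8$ the fraction exceeds $1/16$, and then the excess cost exceeds $\epsilon$.

## IV. Conclusions

We determined, up to absolute constants, the worst-case sample size for Bayes fusion in systems driven by hidden independent events through a known channel. For $1/n\le\epsilon\le2^{-13}$, the order stated in [16] is exactly right when the Shannon capacity is at most one nat. The same bound on a Rényi capacity of fixed higher order reduces its logarithm to an iterated logarithm, and no method does better in the worst case. Empirical cost minimization can need order $n\ln n/\epsilon^2$ examples under either bound.

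The upper bound assumes that the data follow (1.2), so it is not distribution-free. Particular systems can be much easier than the worst case, and the constants in our lower bounds are far from practical. Our estimator involves $17^n$ grid points. It remains to find structural conditions on the channel under which the same sample size can be reached efficiently.
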